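# Asynchronous Rhythms with Coprime Periods: Density Thresholds and the Limits of Filtering Between Voices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Asynchronous rhythms problem, $h$ voices repeat their patterns up to a horizon $H$, and no two onsets may coincide. Narodytska, Skočovský and Walsh model it with one SPACING constraint per voice and give an incomplete rule for filtering between two voices. We determine how far such filtering can be improved when $h\ge3$ is fixed, the periods are pairwise coprime and of order $P$, and $H$ is both $\omega(P^{2-1/(h-1)})$ and $o(P^2)$. For almost all such periods, and for an explicit family, the largest density that all voices can have together is $2^{1-h}+o(1)$. The exponent $2-1/(h-1)$ is optimal. For the same periods and horizons, domain consistency on every set of $r$ voices, $2\le r<h$, overestimates this threshold by an asymptotic factor of exactly $2^{h-r}$. Inside the gap, a refutation by $r$-voice nogoods over the sequence variables, with interchangeable onsets, needs $2^{\Omega(P^2/H)}$ nogoods. No complexity assumption is used.

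## 1 Introduction

Two rhythms with coprime periods eventually strike together. A composer can keep them apart only because the piece ends first. Truchet [10] posed the construction of such rhythms as a constraint problem. Narodytska, Skočovský and Walsh [7] expressed each voice as a SPACING constraint and gave a domain consistency (DC) algorithm for one voice. They proved that DC is NP-hard for two voices with distinguishable onsets, and proposed an incomplete rule for pairs of voices. The rule reduced search considerably on instances in which about 75% of the beats carry an onset.

The obvious ways to improve the rule are to make it complete and to apply it to more voices at once. To measure what this can achieve, we need to know which instances are satisfiable. We answer this asymptotically for a fixed number $h\ge3$ of voices, almost all pairwise coprime periods of order $P$, and horizons well between $P^{2-1/(h-1)}$ and $P^2$. Equally dense voices can then fill a fraction $h2^{1-h}+o(1)$ of the beats, and no more. Every voice that a filtering rule ignores costs it a factor of two in density, and nogood learning does not repair the loss efficiently.

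For three equally dense voices there is a single transition below $P^2$. They can fill almost all beats if $H=o(P^{3/2})$, and typically only three quarters of them if $H=\omega(P^{3/2})$. This happens to be the load used in [7], although the periods there are too small for our asymptotic results to apply.

We know of no earlier satisfiability threshold for this problem. Alon, Dębski, Grytczuk and Przybyło [1] pack one translate of each of many arithmetic progressions into a short interval, whereas we pack many translates of a few. Fornal and Sun [5] study residue classes that are disjoint on all the integers, which excludes coprime moduli. Kawamura's threshold $5/6$ [6] concerns pinwheel schedules, in which repetitions need not be exact.

Our proof shows that the voices behave as if each pair shared one independent random source. That idealized model is known from causal inference. For instance, Wolfe, Spekkens and Fritz [11] show that three such parties cannot select exactly one of themselves uniformly. The value $3/4$ is also the density of the classical packing of square rods in three directions [3]. The Fourier and counting tools are standard for lattice point sets [8], and the removal of wide nogoods follows Beame and Pitassi [2]. Our contribution is to show that rhythms obey the idealized model, to find the horizon at which its density threshold sets in, and to derive the limits on filtering.

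Section 2 gives the background. Section 3 bounds the densities from above, and Section 4 constructs matching patterns. Section 5 shows that the bound fails for shorter horizons. Section 6 treats filtering and search.

## 2 Background

### 2.1 Asynchronous Rhythms

The beats are $0,\dots,H-1$. Voice $i\in\{1,\dots,h\}$ has a period $p_i$ and is repeated $k_i=\lfloor H/p_i\rfloor$ times. Its *pattern* is a set $A_i\subseteq\mathbb Z_{p_i}$ of places, called onsets, and has *density* $|A_i|/p_i$. An onset $x$ is played on the beats $t<k_ip_i$ with $t\equiv x\pmod{p_i}$. Onsets of different voices *collide* if they are played on a common beat.

An instance prescribes numbers $m_i\ge1$, or equivalently densities $\alpha_i=m_i/p_i$. A solution consists of collision-free patterns with $|A_i|=m_i$. This is the basic problem of [7], with no additional restrictions on the domains. Since onsets can be deleted, larger collision-free patterns also yield a solution.

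We use the model $SB$ of [7], in which the onsets of a voice are interchangeable. Each beat has a variable $X_t$ with initial domain $\{0\}\cup\{i\mid t<k_ip_i\}$, where $0$ means silence. The $\mathrm{SPACING}_{SB}$ constraint of voice $i$ says that the value $i$ occupies exactly the beats of some pattern with $m_i$ onsets. A constraint is DC if every value in every domain extends to an assignment that satisfies it.

### 2.2 Periods

We fix $h$ and a constant $C>1$. A *tuple* is a sequence of $h$ pairwise coprime periods in $[P,CP]$. We let $P\to\infty$ and always assume $H/P\to\infty$. Implied constants may depend on $h$, $C$ and any fixed $\varepsilon$. *Almost all* means all but a fraction $o(1)$ of the tuples. We write $d=h-1$.

### 2.3 Uniform Distribution

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(z)=\exp(2\pi\mathrm iz)$, and let $\|v\|$ be the maximum norm. For an arc $I\subseteq\mathbb T$, let $I^\delta$ consist of the points whose closed $\delta$-neighbourhood lies in $I$. We use three classical facts.

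- **Fejér kernel.** For an integer $\rho\ge1$, the function $\Phi(z)=\sum_{|n|<\rho}(1-|n|/\rho)e(nz)$ is nonnegative and has integral $1$. For $0<|z|\le1/2$ it satisfies $\Phi(z)\le1/(4\rho z^2)$.
- **Erdős–Turán–Koksma inequality** [4]. Suppose that $e(v\cdot z)$ has average $0$ over a finite multiset in $\mathbb T^d$ for all integer vectors $v$ with $0<\|v\|\le V$. Then the fraction of the multiset in any product of arcs differs from the volume of that product by $O(1/V)$.
- **Dirichlet's theorem.** For real $\xi_1,\dots,\xi_d$ and an integer $M\ge1$, there is an integer $1\le b\le M^d$ such that every $b\xi_j$ is within $1/M$ of an integer.

## 3 The Capacity of Long Horizons

**Definition 1.** The *capacity* of a tuple at horizon $H$ is the maximum of $h\min_i|A_i|/p_i$ over all collision-free patterns.

Up to $o(1)$, this is the largest fraction of the beats that equally dense voices can fill. In particular, it is at most $1+o(1)$.

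First we describe collisions geometrically. For $i\ne j$, let $u_{ij}$ be the inverse of $p_j$ modulo $p_i$, and put
$$
\theta_{ij}(x)=\frac{u_{ij}x}{p_i}\in\mathbb T,\qquad
\tau_{ij}=\frac{\min(k_ip_i,k_jp_j)}{p_ip_j}.
$$
Note that $(H-CP)/(CP)^2\le\tau_{ij}\le H/P^2$.

**Lemma 1.** *An onset $x$ of voice $i$ collides with an onset $y$ of voice $j$ iff the fractional part of $\theta_{ij}(x)+\theta_{ji}(y)$ is less than $\tau_{ij}$.*

*Proof.* The least $t\ge0$ with $t\equiv x\pmod{p_i}$ and $t\equiv y\pmod{p_j}$ is the remainder of $u_{ij}p_jx+u_{ji}p_iy$ modulo $p_ip_j$. So the fractional part equals $t/(p_ip_j)$. The onsets collide iff $t<\min(k_ip_i,k_jp_j)$. ∎

For example, take the periods $5$ and $7$ and $H=21$. Then $u_{12}=u_{21}=3$ and $\tau_{12}=20/35$. The onsets $x=0$, $y=5$ give $5/35$ and collide on beat $5$. The onsets $x=0$, $y=4$ give $25/35$ and do not collide.

Thus each pair of voices has to divide a circle, and an onset must lie in its voice's share of $d$ circles at once. The next definition measures how independent these circles are.

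**Definition 2.** A *relation* of voice $i$ is a nonzero integer vector $(v_j)_{j\ne i}$ with $\sum_jv_ju_{ij}\equiv0\pmod{p_i}$. Let $\rho$ be the least norm of a relation of any voice, let $\tau=\min\tau_{ij}$, and let $\lambda=\rho\tau$. A sequence of tuples and horizons is *generic* if $\lambda\to\infty$.

By orthogonality,
$$
\frac1{p_i}\sum_{x\in\mathbb Z_{p_i}}e\Big(\sum_{j\ne i}v_j\theta_{ij}(x)\Big)=
\begin{cases}1&\text{if $v=0$ or $v$ is a relation of voice $i$,}\\0&\text{otherwise.}\end{cases}\tag{1}
$$

**Definition 3.** A *splitting* is a family of numbers $w_{ij}>0$, $i\ne j$, with $w_{ij}+w_{ji}\le1$. The region $\mathcal R_h$ consists of the positive vectors $\alpha$ for which some splitting satisfies $\alpha_i\le\prod_{j\ne i}w_{ij}$ for all $i$.

**Theorem 1.** *Let $h\ge2$ and $\lambda>2$. If nonempty collision-free patterns have densities $\alpha$, then $(1-2/\lambda)^{d}\alpha\in\mathcal R_h$. Consequently the capacity is at most $h2^{-d}(1-2/\lambda)^{-d}$.*

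*Proof.* The patterns are nonempty, so Lemma 1 gives $\tau_{ij}<1$. Let $\eta=\tau/4$, and let $w_{ij}$ be the measure of
$$
U_{ij}=\theta_{ij}(A_i)+(-\eta,\eta)\subseteq\mathbb T.
$$
The sets $U_{ij}$ and $\tau_{ij}/2-U_{ji}$ are disjoint. Otherwise some $x\in A_i$ and $y\in A_j$ would satisfy
$$
\theta_{ij}(x)+\theta_{ji}(y)\in\tau_{ij}/2+(-2\eta,2\eta)\subseteq(0,\tau_{ij}),
$$
and would collide. Hence $w$ is a splitting.

Let $g_{ij}$ be the convolution of the indicator function of $U_{ij}$ with the Fejér kernel of parameter $\rho$. It is nonnegative, has mean $w_{ij}$, and has only frequencies of absolute value below $\rho$. The mass of the kernel outside $(-\eta,\eta)$ is at most
$$
2\int_\eta^\infty\frac{dz}{4\rho z^2}=\frac1{2\rho\eta}=\frac2\lambda .
$$
So $g_{ij}\ge1-2/\lambda$ on $\theta_{ij}(A_i)$, and
$$
(1-2/\lambda)^d\alpha_i\le\frac1{p_i}\sum_{x\in\mathbb Z_{p_i}}\prod_{j\ne i}g_{ij}(\theta_{ij}(x))=\prod_{j\ne i}w_{ij}.
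$$
For the equality, expand the product in frequencies. Each frequency vector has norm below $\rho$, so only the constant term survives in (1).

Finally, $w_{ij}w_{ji}\le1/4$ gives $\prod_i\prod_{j\ne i}w_{ij}\le2^{-hd}$. Hence $\prod_{j\ne i}w_{ij}\le2^{-d}$ for some $i$. ∎

Next we show that this bound applies to most periods.

**Theorem 2.** *Let $h\ge3$ and $H=\omega(P^{2-1/d})$. Then $\lambda\to\infty$ uniformly over almost all tuples. Also $\lambda\to\infty$ for the explicit tuples*
$$
p_j=(N+j\cdot h!)^{d},\qquad N\equiv1\pmod{h!},\qquad P=p_1.\tag{2}
$$

*Proof.* The assumption on $H$ gives $\tau P^{1/d}\to\infty$.

First, there are $\Omega(P^h)$ tuples. Consider the $M=\Theta(P)$ integers in $[P,CP]$ that are $1$ modulo every prime up to $2h^2$. Two independent samples from them share a prime factor with probability at most
$$
\sum_{2h^2<\ell\le CP}(1/\ell+1/M)^2\le1/h^2+o(1).
$$
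So $h$ samples are pairwise coprime with probability at least $1/2-o(1)$.

Second, we count the tuples with $\rho\le R$. Fix a voice, its period $p$, and a vector $v$ with $0<\|v\|\le R$. Let $g$ be the greatest common divisor of $p$ and the entries of $v$. The congruence $v\cdot u\equiv0\pmod p$ has $gp^{d-1}$ solutions $u$. The vector of inverses determines the other periods modulo $p$, so each solution arises from at most $C^d$ tuples. At most $(3R/g)^d$ of the vectors $v$ are divisible by $g$. Since $d\ge2$, the count is at most
$$
hC^d(CP)^{d-1}(3R)^d\sum_{p\le CP}\sum_{g\mid p}g^{1-d}
\le hC^d(CP)^{d}(3R)^d\sum_{g\ge1}g^{-d}=O(R^dP^d).
$$
This is a fraction $O(R^d/P)$ of all tuples. For $R=(P^{1/d}/\tau)^{1/2}$, the fraction tends to $0$ while $R\tau\to\infty$. Here $\tau=\Theta(H/P^2)$ uniformly, so one value of $R$ of this order serves all tuples.

Now consider (2), and put $q_j=N+j\cdot h!$. A prime dividing $q_i$ and $q_j$ divides $(j-i)h!$, hence $h!$, which is impossible as $q_i\equiv1\pmod{h!}$. So the periods are pairwise coprime. They lie in $[P,CP]$ for large $N$.

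Fix $i$, and write $q=q_i$ and $a_j=q_j-q$ for $j\ne i$. The $a_j$ are distinct, nonzero, coprime to $q$ and independent of $N$. The binomial series gives
$$
u_{ij}\equiv(a_j+q)^{-d}\equiv\sum_{s=0}^{d-1}\binom{-d}{s}a_j^{-d-s}q^s\pmod{q^d}.
$$
Let $Q=\prod_ja_j^{2d}$. A relation $v$ yields $\sum_{s<d}z_sq^s\equiv0\pmod{q^d}$, where
$$
z_s=\binom{-d}{s}\sum_{j\ne i}v_jQa_j^{-d-s}.
$$
These are integers of absolute value at most $K\|v\|$, with $K$ depending only on $h$. If $\|v\|<q/K$, then divisibility by $q$ forces $z_0=0$, then $z_1=0$, and so on. The matrix $(a_j^{-d-s})$ is a rescaled Vandermonde matrix, so $v=0$, a contradiction. Hence $\rho=\Omega(P^{1/d})$ and $\lambda\to\infty$. ∎

## 4 Construction of the Patterns

We now attain the region $\mathcal R_h$ for every tuple. We may multiply each circle by a small integer before dividing it.

**Lemma 2.** *Let $n_{ij}=n_{ji}$ be nonzero integers with $|n_{ij}|\tau_{ij}\le\delta$, and let $I_{ij}$ be arcs with $I_{ij}\cap(-I_{ji})=\emptyset$. Then the following patterns are collision-free:*
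$$
A_i=\{x\mid n_{ij}\theta_{ij}(x)\in I_{ij}^\delta\text{ for all }j\ne i\}.
$$

*Proof.* Suppose that $x\in A_i$ and $y\in A_j$ collide. By Lemma 1, the point $-n_{ij}\theta_{ji}(y)$ is within $\delta$ of $n_{ij}\theta_{ij}(x)$, so it lies in $I_{ij}$. It also lies in $-I_{ji}$, a contradiction. ∎

**Theorem 3.** *Let $h\ge2$ and $H=o(P^2)$. For every tuple and every $\alpha\in\mathcal R_h$, there are collision-free patterns of densities at least $\alpha_i-o(1)$. The error is uniform in the tuple and in $\alpha$.*

*Proof.* Let $L=\lfloor P/\sqrt H\rfloor$ and $V=\lfloor L^{1/h}\rfloor$. Both tend to infinity, with $L\le P^{1/2}$ and $V\le P^{1/4}$. For each pair of voices, choose $n_{ij}$ independently and uniformly from $\{1,\dots,L\}$. We can take $\delta=LH/P^2=o(1)$.

Fix $i$ and an integer vector $v$ with $0<\|v\|\le V$, and consider the congruence
$$
\sum_{j\ne i}v_jn_{ij}u_{ij}\equiv0\pmod{p_i}.\tag{3}
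$$
Choose $j$ with $v_j\ne0$ and fix the other multipliers. At most one value of $n_{ij}$ satisfies (3), because $u_{ij}$ is invertible and $|v_j|L<p_i$. So the probability that (3) holds for some $i$ and $v$ is at most $h(2V+1)^{d}/L=o(1)$. Fix multipliers for which it never holds.

Let $w$ be a splitting for $\alpha$. As $w_{ij}+w_{ji}\le1$, there are arcs of lengths $w_{ij}$ as in Lemma 2. By (1) and the Erdős–Turán–Koksma inequality, $A_i$ has density at least $\prod_{j\ne i}w_{ij}-O(\delta+1/V)$. ∎

For example, the splitting $w_{ij}=1/2$ gives every voice the density $2^{1-h}-o(1)$. More generally, Theorems 1 and 3 identify $\mathcal R_h$ as the limiting region of satisfiable densities for every generic sequence with $H=o(P^2)$.

## 5 Shorter Horizons

The horizon in Theorem 2 cannot be shortened, however the periods are chosen.

**Theorem 4.** *For every $h\ge3$ there is $c_h>0$ such that, if $H=o(P^{2-1/d})$ and $P$ is large, every tuple has capacity at least $h2^{-d}+c_h$.*

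*Proof.* There are more than $p_1$ vectors with $d$ entries from $\{0,\dots,\lfloor p_1^{1/d}\rfloor\}$. Two of them give the same value of $\sum_jv_ju_{1j}$ modulo $p_1$. Their difference is a relation $b$ of voice $1$ with $\|b\|\le(CP)^{1/d}$. Let $J=\{j\mid b_j\ne0\}$.

We set $n_{1j}=b_j$ for $j\in J$, and choose the other multipliers at random as in the proof of Theorem 3. By the assumption on $H$, we can still take $\delta=o(1)$.

Consider (3) for a voice $i\ne1$. If $v$ is nonzero at a random multiplier, then (3) has probability at most $1/L$, as before. Otherwise $i\in J$ and (3) says that $p_i$ divides $v_1b_i$. This is impossible, since $0<|v_1b_i|\le P^{1/4}(CP)^{1/2}<p_i$. So we can fix the multipliers in such a way that the density estimate of Theorem 3 holds for all voices $i\ne1$ and all choices of arcs.

Fix $0<w<1/2$, depending only on $h$, with $(2w)^d(1+(2/\pi)^d)>1$. Let $I_{1j}$ have length $w$ and centre $s_j$, and let $-I_{j1}$ be its complement. Divide all other circles in half. Whatever the centres are, every voice $i\ne1$ has density at least $2(1-w)2^{-d}-o(1)$.

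Let $G(s)$ be the density of voice $1$, and let $\ell=w-2\delta$. The integral of $e(\cdot)$ over an arc with length $\ell$ and centre $z$ is $e(z)\sin(\pi\ell)/\pi$. Moreover $\sum_{j\in J}b_j\theta_{1j}(x)=0$ for every $x$. Integrating separately for each $x$, we obtain
$$
\int_{\mathbb T^d}G(s)\Big(1+\cos\Big(2\pi\sum_{j\in J}s_j\Big)\Big)ds
=\ell^d\Big(1+\Big(\frac{\sin\pi\ell}{\pi\ell}\Big)^{|J|}\Big)
\ge\ell^d\big(1+(2/\pi)^d\big).
$$
The weight multiplying $G$ is nonnegative and has integral $1$. So for some $s$, the density $G(s)$ is at least the right-hand side. By the choice of $w$, all $h$ densities then exceed $2^{-d}$ by a positive constant. ∎

For still shorter horizons, all voices can share a single circle.

**Theorem 5.** *Let $H=o(P^{1+1/d})$. For every tuple and every positive $\alpha$ with $\sum_i\alpha_i\le1$, there are collision-free patterns of densities at least $\alpha_i-o(1)$.*

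*Proof.* Choose an integer $M$ with $M=\omega(H/P)$ and $M=o(P^{1/d})$. Dirichlet's theorem gives integers $b_i$ with $1\le b_1\le M^d$ and $|b_1p_i/p_1-b_i|\le1/M$. For large $P$, every $b_i$ is positive and $o(P)$. On every beat $t$, the numbers $tb_i/p_i$ and $tb_1/p_1$ differ by at most $\delta=H/(MP)=o(1)$.

Take disjoint arcs $I_i$ of lengths $\alpha_i$, and let $A_i=\{x\mid xb_i/p_i\in I_i^\delta\}$. If voice $i$ plays on beat $t$, then $tb_1/p_1\in I_i$. So there are no collisions. The points $xb_i/p_i$ are uniformly distributed over $p_i/\gcd(b_i,p_i)$ equally spaced points, and this number tends to infinity. Hence $A_i$ has density $\alpha_i-o(1)$. ∎

Theorems 1–5 give the following picture.

**Corollary 1.** *Fix $h\ge3$. For pairwise coprime periods in $[P,CP]$ and $H/P\to\infty$, the capacity is*

1. *$1+o(1)$ for all tuples, if $H=o(P^{1+1/(h-1)})$;*
2. *eventually at least $h2^{1-h}+c_h$ for all tuples, if $H=o(P^{2-1/(h-1)})$;*
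3. *at least $h2^{1-h}-o(1)$ for all tuples, if $H=o(P^2)$;*
4. *at most $h2^{1-h}+o(1)$ for almost all tuples and for the tuples (2), if $H=\omega(P^{2-1/(h-1)})$.*

For $h=3$, the exponents in the first and last cases both equal $3/2$, and the typical capacity drops there from $1$ to $3/4$. For every $h$, it is $0$ once $H\ge(CP)^2$, by Lemma 1.

## 6 Filtering Between $r$ Voices

Fix $2\le r<h$. The strongest sound filtering that considers $r$ voices at a time enforces DC on the conjunction of every $r$ voice constraints. We first bound how badly it can misjudge an instance.

**Theorem 6.** *Consider a generic sequence with $H=o(P^2)$, and instances with densities $\alpha$. If every $r$ of the voices have a solution, then all $h$ voices have collision-free patterns of densities at least $2^{r-h}\alpha_i-o(1)$.*

*Proof.* Deleting voices cannot decrease $\tau$. It cannot decrease $\rho$ either, because relations can be padded with zeros. So for each set $T$ of $r$ voices, Theorem 1 gives a splitting $w^T$ with $\prod_{j\in T\setminus\{i\}}w^T_{ij}\ge(1-o(1))\alpha_i$ for $i\in T$. Put $B=\binom{h-1}{r-1}$ and
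$$
w_{ij}=(1/2)^{(h-r)/(h-1)}\prod_{T\ni i,j}(w_{ij}^T)^{1/B}.
$$
The exponents sum to $1$, since $\binom{h-2}{r-2}/B=(r-1)/(h-1)$. The weighted inequality of arithmetic and geometric means therefore gives $w_{ij}+w_{ji}\le1$. Exactly $B$ sets $T$ contain $i$, so
$$
\prod_{j\ne i}w_{ij}=2^{r-h}\prod_{T\ni i}\Big(\prod_{j\in T\setminus\{i\}}w_{ij}^T\Big)^{1/B}\ge(1-o(1))2^{r-h}\alpha_i.
$$
Theorem 3 completes the proof. ∎

Next we show that this factor is attained, and that search cannot close the gap quickly.

**Definition 4.** A *box* is a set of assignments $E=\prod_tE_t$, where $E_t$ is a subset of the initial domain of $X_t$. It is an *$r$-nogood* if, for some $r$ voices, no assignment in it satisfies all their constraints. It is a *counting nogood* if no assignment in it uses each value $i\ge1$ exactly $m_ik_i$ times. A *refutation* is a family of nogoods that covers all assignments.

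When an $r$-voice propagator fails, the current domains form an $r$-nogood. When it removes a value $v$ from the domain of $X_t$, the current domains with $X_t=v$ form one. The explanations used in lazy clause generation [9] also describe $r$-nogoods, provided that they mention only the variables $X_t$. Branching on these variables and learning by resolution draw only logical consequences from those nogoods. So such a solver must generate a refutation before it can report unsatisfiability, whatever its heuristics and restarts. Counting nogoods account for an additional global cardinality constraint on all voices.

**Theorem 7.** *Fix $\varepsilon>0$ and let $H=o(P^2)$. For large $P$, every tuple and all densities with $\varepsilon\le\alpha_i\le2^{1-r}-\varepsilon$, the following hold.*

1. *The conjunction of any $r$ voice constraints is DC on the initial domains.*
2. *Every refutation by $r$-nogoods has size $2^{\Omega(P^2/H)}$. If $\sum_i\alpha_i\le1-\varepsilon$, this remains true when counting nogoods are also allowed.*

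*Proof.* Let $c=\varepsilon/(3h)$ and $s=\lfloor cP^2/H\rfloor$. A *seed* is a collision-free family $Y=(Y_1,\dots,Y_h)$ of patterns with at most $s$ onsets in total. Note that $|Y_i|\le cP\le m_i$. Let $X^Y$ be the assignment that plays these onsets and is silent elsewhere. It has at most $sH/P\le cP$ nonsilent beats. A place of voice $i$ is *used* if it is congruent modulo $p_i$ to one of these beats. Each voice has at most $cP$ used places, and they include $Y_i$.

For a box $E$, let
$$
F_i(E)=\{t\bmod p_i\mid t<k_ip_i,\ 0\in E_t,\ i\notin E_t\}.
$$
The box is *narrow* if $|F_i(E)|\le2cP$ for all $i$, and *wide* otherwise.

First, we show that a narrow box $E$ containing some $X^Y$ is not an $r$-nogood. Take any $r$ voices. By Theorem 3, they have collision-free patterns of density at least $2^{1-r}-\varepsilon/2$. From the pattern of voice $i$, delete the used places and $F_i(E)$. This deletes at most $3cP\le\varepsilon p_i/2$ places, so at least $m_i$ remain.

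Choose $m_i-|Y_i|$ of the remaining places and write $i$ on their beats in $X^Y$. These beats were silent, so their sets $E_t$ contain $0$. The places are outside $F_i(E)$, so these sets contain $i$ too. Different voices receive different beats. The resulting assignment lies in $E$ and satisfies all $r$ constraints.

If $\sum_i\alpha_i\le1-\varepsilon$, such a box is not a counting nogood either. Consider the silent beats $t<\min_ik_ip_i$ with $t\bmod p_i\notin F_i(E)$ for all $i$. Their sets $E_t$ contain every value, and their number is at least
$$
H-CP-cP-2hcH\ge(1-\varepsilon)H\ge\sum_im_ik_i.
$$
So the missing occurrences of all values can be placed on them.

Now we prove (1). The box that fixes only $X_t=v$ is narrow. It contains $X^Y$, where $Y$ is empty if $v=0$, and otherwise consists of the single onset $t\bmod p_v$ of voice $v$. Hence the box contains a support for any $r$ voices.

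To prove (2), take a refutation with $K$ boxes. We build a seed greedily, starting from the empty one. A wide box $E$ is *alive* if $Y_i\cap F_i(E)=\emptyset$ for all $i$. A wide box that is not alive does not contain $X^Y$, and it never becomes alive again as $Y$ grows.

Each alive box has more than $cP$ unused places in some $F_i(E)$. There are at most $hCP$ pairs of a voice and a place. So some unused place $x$ of some voice $i$ lies in $F_i(E)$ for at least a fraction $c/(hC)$ of the alive boxes. We add $x$ to $Y_i$. This causes no collision, because all beats of $x$ are silent.

If $K<\exp(cs/(hC))$, then no box is alive after at most $s$ steps. The box that covers $X^Y$ must then be narrow, and we have shown that it is not a nogood. Hence $K\ge\exp(cs/(hC))=2^{\Omega(P^2/H)}$. ∎

Part (1) also holds for distinguishable onsets, since the onsets of a support can be labelled in any order. In particular, the pairwise rule of [7] removes nothing from these domains. Theorems 1, 2 and 7 now give the lower bound.

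**Corollary 2.** *Fix $2\le r<h$ and $\varepsilon>0$, and let $H$ be both $\omega(P^{2-1/(h-1)})$ and $o(P^2)$. For large $P$, for almost all tuples and for the tuples (2), every instance with all densities in*
$$
[\,2^{1-h}+\varepsilon,\ 2^{1-r}-\varepsilon\,]
$$
*is unsatisfiable. Yet DC on every $r$ voices removes no value, and every refutation by $r$-nogoods has size $2^{\Omega(P^2/H)}$.*

By Theorem 6, the limiting ratio $2^{h-r}$ between the ends of this interval is the largest possible for these periods and horizons.

For example, let $N\equiv1\pmod6$ be large. Take the periods $(N+6)^2$, $(N+12)^2$ and $(N+18)^2$, the horizon $H=\lceil N^3\log N\rceil$, and $m_i=\lfloor0.26p_i\rfloor$. Only about 78% of the beats are needed, and any two voices could be almost twice as dense. Still there is no solution. A solver of the kind described above needs $2^{\Omega(N/\log N)}$ nogoods to prove this, even with complete filtering for every pair of voices and a global cardinality constraint.

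## 7 Conclusions

For fixed $h\ge3$, almost all pairwise coprime periods of order $P$, and horizons well between $P^{2-1/(h-1)}$ and $P^2$, we have determined the limiting region of satisfiable densities of Asynchronous rhythms. The lower exponent is optimal. In this range, even a complete version of the pairwise rule of [7] misjudges the threshold by a factor $2^{h-2}$, and each further voice that it examines recovers exactly a factor of two. Theorem 1 gives a sound test on all voices together that rejects the instances of Corollary 2. We have not determined the capacity at the critical horizons or, for $h\ge4$, between $P^{1+1/(h-1)}$ and $P^{2-1/(h-1)}$.
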